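# EXACT PRIVACY OF RANDOM-FEATURE KERNEL MEANS BY MOVING AVERAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private kernel mean can be published as a random Fourier map together with a noisy average of features. For scale mixtures of Gaussian kernels, Anonymous (2027) determine the exact privacy profile of this release from the diameter of the input domain. Their proof uses the Jacobi triple product, the heat equation, a quantile coupling, and Fourier analysis on the circle. We prove the same theorem, with no added assumption, and replace these tools by one trigonometric identity and the central limit theorem. Repeated moving averages give a shift inequality for all features at once. A single application of it proves both the privacy guarantee and its sharpness, on bounded and unbounded domains alike.

## 1 INTRODUCTION

Random Fourier features turn a kernel mean into a finite vector (Rahimi & Recht, 2007), which Gaussian noise makes differentially private (Harder et al., 2021). The noise needed depends on how far one replaced record can move this vector. That distance is random, and for a given map it oscillates as the old and new records move apart.

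The main theorem of Anonymous (2027, Theorem 2) shows that the oscillation does no harm: once the map is averaged out, the worst case is governed by the input diameter. They reach this conclusion by studying the density of a Gaussian angle modulo $2\pi$, which is a theta function.

We work with the function being averaged and never write down that density. As a function of each feature angle, the privacy divergence is even, periodic, and nondecreasing on $[0,\pi]$. A moving average of half-width $a$ keeps this shape, because
$$\cos(t-a)-\cos(t+a)=2\sin t\,\sin a\ge 0\qquad(0\le t,a\le\pi).$$
Many short moving averages converge to a Gaussian average. Hence shifting centered Gaussian angles cannot lower the expected divergence. It can raise it by at most the total variation distance that the shift creates. The worst-case angles are a random shift of the actual angles, so these two bounds prove the theorem.

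**Relation to prior work.** The theorem and its reduction to an average over maps are due to Anonymous (2027). The Gaussian divergence formula is from Balle & Wang (2018). Our lower shift bound is a periodic analogue of Anderson's inequality, and adding an independent Gaussian to compare two variances is also his device (Anderson, 1955). The bound itself is not new, since it follows from the known monotonicity of the heat kernel on the circle (see Alonso-Orán et al., 2018). The moving-average step is a special case of the circle analogue of Wintner's theorem on symmetric unimodal convolutions (Wintner, 1938). Our contribution is the short, self-contained proof assembled from these elementary ideas. Section 4 compares it with the other available routes.

## 2 THE RELEASE AND ITS PRIVACY PROFILE

### 2.1 Features and noisy mean

We keep the setting and notation of Anonymous (2027). A dataset $D=(x_1,\dots,x_n)$ has records in an arbitrary set $\mathcal X\subseteq\mathbb R^p$ of diameter $L\in(0,\infty]$. Fix any probability distribution $\nu$ on $(0,\infty)$. The matrix $\Omega$ has rows $\omega_j^\top$, where $\omega_j=\sqrt{S_j}\,G_j$, $S_j\sim\nu$, and $G_j\sim N(0,I_p)$ for $j=1,\dots,r$. The features and their mean are
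$$\phi_\Omega(x)=\frac1{\sqrt r}\big(\cos\omega_j^\top x,\ \sin\omega_j^\top x\big)_{j=1}^r,\qquad \mu_\Omega(D)=\frac1n\sum_{i=1}^n\phi_\Omega(x_i).\tag{1}$$
For a fixed $\sigma>0$, the mechanism outputs
$$M(D)=\big(\Omega,\ \mu_\Omega(D)+\sigma Z\big),\qquad Z\sim N(0,I_{2r}).\tag{2}$$
The variables $S_j$, $G_j$, and $Z$ are mutually independent and do not depend on the data.

### 2.2 Divergence and the Gaussian profile

Write $D\sim D'$ when one dataset arises from the other by replacing a record. For $\varepsilon\ge0$, define
$$D_{e^\varepsilon}(P\|Q)=\sup_A\{P(A)-e^\varepsilon Q(A)\},\qquad \delta_M(\varepsilon;\sigma)=\sup_{D\sim D'}D_{e^\varepsilon}\big(M(D)\|M(D')\big).\tag{3}$$
Two Gaussians with identity covariance and means at distance $t$ have divergence
$$g_\varepsilon(t)=\Phi(t/2-\varepsilon/t)-e^\varepsilon\Phi(-t/2-\varepsilon/t),\qquad g_\varepsilon(0)=0,\tag{4}$$
where $\Phi$ is the standard normal distribution function (Balle & Wang, 2018). The function $g_\varepsilon:[0,\infty)\to[0,1]$ is continuous and nondecreasing. Appendix A.2 verifies these facts. At $\varepsilon=0$, the divergence is the total variation distance.

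## 3 A SHIFT INEQUALITY AND THE EXACT PROFILE

### 3.1 The divergence as a function of the angles

For $\theta\in\mathbb R^r$, put
$$F_*(\theta)=g_\varepsilon\Bigg(\frac1{n\sigma}\sqrt{\frac2r\sum_{j=1}^r(1-\cos\theta_j)}\Bigg).\tag{5}$$
Let $V=(\sqrt{S_j}B_j)_{j=1}^r$, where $B\sim N(0,I_r)$ is independent of the scales $S=(S_j)_j$. If a replacement moves a record by distance $h$, then (Appendix A.2)
$$D_{e^\varepsilon}\big(M(D)\|M(D')\big)=\mathbb E F_*(hV).\tag{6}$$

Only the shape of $F_*$ will matter. Call $F:\mathbb R^r\to[0,1]$ *angle-increasing* if it is continuous and, in each variable with the others fixed, it is even, $2\pi$-periodic, and nondecreasing on $[0,\pi]$. For a one-variable section $f$, these three conditions say that $f(t)\le f(t')$ whenever $\cos t\ge\cos t'$. The function $F_*$ is angle-increasing because $g_\varepsilon$ is continuous and nondecreasing.

### 3.2 Shifting to the worst case

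**Lemma 1 (Gaussian shift).** *Let $F$ be angle-increasing, and let $X$ have independent coordinates $X_j\sim N(0,s_j^2)$ with $s_j>0$. For every $y\in\mathbb R^r$,*
$$0\le\mathbb EF(X+y)-\mathbb EF(X)\le g_0\big(\|(y_j/s_j)_j\|\big).\tag{7}$$

Appendix A.1 gives the proof. For finite $L$, a Gaussian shift takes $hV$ to the law of $LV$. For $L=\infty$, a uniform shift makes the angles exactly uniform. In both cases, the left inequality gives the privacy guarantee. The shift becomes negligible relative to $h$ as $h\to L$, so the right inequality gives sharpness.

**Theorem 2 (Exact profile; Anonymous, 2027, Theorem 2).** *For every domain of diameter $L\in(0,\infty]$, every $\varepsilon\ge0$, and every $\sigma>0$, the release in Equation (2) satisfies*
$$\delta_M(\varepsilon;\sigma)=H_{r,L}(\varepsilon,n\sigma):=\mathbb E\,g_\varepsilon\Bigg(\frac{\sqrt{2\bar A_{r,L}}}{n\sigma}\Bigg).\tag{8}$$
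*The average $\bar A_{r,L}$ equals $r^{-1}\sum_j[1-\cos(L\sqrt{S_j}B_j)]$ when $L<\infty$. When $L=\infty$, it equals $r^{-1}\sum_j[1-\cos U_j]$, with $U$ uniform on $[-\pi,\pi]^r$.*

Appendix A.3 derives the theorem from Equation (6) and Lemma 1.

## 4 COMPARISON WITH OTHER PROOFS

The original argument is the only earlier proof of Theorem 2 that we know. Both proofs begin with Equation (6), and Table 1 lists what each needs afterward.

Table 1: **Tools used after the common reduction.**

| Step | Anonymous (2027), Appendix A | This paper |
|---|---|---|
| Shape in one angle | Poisson summation, Jacobi triple product, termwise logarithmic differentiation | Derivative of a moving average, central limit theorem |
| Passing to $r$ angles | Stochastic order, quantile coupling | Same averaging in each variable |
| Privacy guarantee | Heat equation, termwise differentiation of a Fourier series | Left side of Equation (7) |
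| Sharpness | Continuity for finite $L$; Fourier coefficients and weak convergence for $L=\infty$ | Right side of Equation (7), for every $L$ |

Known results offer three other ways to remove the triple product.

- **Maximum principle.** One regularizes the heat kernel, differentiates the heat equation, and applies the parabolic maximum principle (Alonso-Orán et al., 2018).
- **Rearrangement.** The rearrangement inequality on the circle (Baernstein & Taylor, 1976) gives the lower shift bound once the wrapped density is known to decrease on $[0,\pi]$. That fact then needs its own proof.
- **Coupling.** One runs Brownian motions from $0$ and from $y$ until their distances to $2\pi\mathbb Z$ agree, and keeps the distances equal afterward. This is a standard use of the coupling method (Lindvall, 1992).

Coupling is the shortest of the three. It takes about as many lines as our proof of the lower shift bound, but it presupposes Brownian motion with continuous paths and the strong Markov property. Appendix A.1 needs only the fundamental theorem of calculus and the central limit theorem for uniform variables. Each of the three alternatives also leaves sharpness to be proved.

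## 5 DISCUSSION

After Equation (6), the proof applies to every angle-increasing function. Taking $r=1$ and $S_1=1$ therefore recovers the stochastic order of wrapped Gaussian angles (Anonymous, 2027, Lemma 1) as a consequence. The theta-function argument also shows that this order is strict. Our limit does not preserve strict inequalities, and Theorem 2 does not need them.

The proof uses independence of the angles given the scales. It does not cover orthogonal features, whose worst distance can be smaller than the diameter (Anonymous, 2027, Appendix C.2). We do not revisit the results of that paper on dependent frequencies.

## A PROOF OF THE EXACT PROFILE

We prove the shift inequality, check the reduction to angles, and combine the two.

### A.1 Moving averages and the shift inequality

We first show that a moving average keeps $F$ angle-increasing. Fix $0<a\le\pi$ and one variable. Replace each section $f$ of $F$ in that variable by
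$$\bar f(t)=\frac1{2a}\int_{t-a}^{t+a}f(u)\,du.$$
The new function on $\mathbb R^r$ is continuous, takes values in $[0,1]$, and inherits the required shape in the other variables. The section $\bar f$ is even and $2\pi$-periodic. For $t\in[0,\pi]$, we have $\cos(t-a)-\cos(t+a)=2\sin t\sin a\ge0$, and so
$$\bar f'(t)=\frac{f(t+a)-f(t-a)}{2a}\ge0.\tag{9}$$
Thus the new function is angle-increasing.

Now average $N$ times in each variable $j$ with half-width $a_j=s_j\sqrt{3/N}$, taking $N$ large enough that every $a_j\le\pi$. The result is the function $y\mapsto\mathbb EF(T_N+y)$, where
$$(T_N)_j=\frac{s_j}{\sqrt N}\sum_{k=1}^N\xi_{jk},\qquad \xi_{jk}\ \text{iid uniform on }[-\sqrt3,\sqrt3].$$
An angle-increasing function is smallest at the origin, as one sees by setting its variables to zero in turn. Hence $\mathbb EF(T_N)\le\mathbb EF(T_N+y)$. The $\xi_{jk}$ have mean zero and variance one, so $T_N\to X$ in distribution by the central limit theorem. Since $F$ is bounded and continuous, the left inequality in Equation (7) follows.

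Since $0\le F\le1$, the difference in Equation (7) is at most the total variation distance between $X+y$ and $X$. Dividing coordinate $j$ by $s_j$ shows that this distance is $g_0(\|(y_j/s_j)_j\|)$. This proves Lemma 1. $\square$

### A.2 Reduction to the angles

This subsection follows Balle & Wang (2018) and Anonymous (2027), and is included for completeness. If $P$ and $Q$ have densities $q_1$ and $q_0$ with respect to a common measure, the event $\{q_1>e^\varepsilon q_0\}$ attains the supremum in the divergence. Therefore
$$D_{e^\varepsilon}(P\|Q)=\int(q_1-e^\varepsilon q_0)_+.\tag{10}$$
After a rigid motion, two Gaussians with identity covariance and mean distance $t>0$ become $N(te_1,I)$ and $N(0,I)$. The optimal event is then $\{w:w_1>t/2+\varepsilon/t\}$, which gives Equation (4). It also gives
$$g_\varepsilon(t)=\sup_{c\in\mathbb R}\{\Phi(t-c)-e^\varepsilon\Phi(-c)\},$$
and both sides vanish at $t=0$. As a supremum of nondecreasing $1$-Lipschitz functions, $g_\varepsilon$ is nondecreasing and continuous on $[0,\infty)$.

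Let $D'$ replace the record $x$ of $D$ by $x'$, and put $z=x-x'$. Equation (1) gives
$$\|\mu_\Omega(D)-\mu_\Omega(D')\|^2=\frac2{n^2r}\sum_{j=1}^r\big(1-\cos\omega_j^\top z\big).$$
Given $\Omega$, the two noisy means thus have divergence $F_*(\Omega z)$. Their conditional Gaussian densities are also the densities of $M(D)$ and $M(D')$ with respect to the product of the law of $\Omega$ and Lebesgue measure. By Equation (10) and Tonelli's theorem, the joint divergence is $\mathbb EF_*(\Omega z)$. The variables $G_j^\top z$ are iid $N(0,\|z\|^2)$ and independent of $S$, so $\Omega z$ has the law of $\|z\|V$. This proves Equation (6).

### A.3 One shift for every diameter

Write $H=H_{r,L}(\varepsilon,n\sigma)$. By definition, $H=\mathbb EF_*(LV)$ for finite $L$, and $H=\mathbb EF_*(U)$ for $L=\infty$. Take $B'\sim N(0,I_r)$ and $U$ independent of $(S,B)$. For a real number $h$ with $0<h\le L$, define
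$$Y_j=\begin{cases}\sqrt{(L^2-h^2)S_j}\;B'_j,&L<\infty,\\ U_j,&L=\infty.\end{cases}$$
For finite $L$, the vectors $hV+Y$ and $LV$ have the same Gaussian law given $S$. For $L=\infty$, the vector $hV+Y$ is uniform modulo $2\pi$ given $V$. In both cases, $\mathbb EF_*(hV+Y)=H$.

Given $(S,Y)$, the coordinates of $hV$ are independent with laws $N(0,h^2S_j)$. Applying Lemma 1 conditionally and taking expectations gives
$$0\le H-\mathbb EF_*(hV)\le\mathbb E\,g_0(R_h),\qquad R_h=\begin{cases}\sqrt{L^2/h^2-1}\;\|B'\|,&L<\infty,\\ h^{-1}\big\|(U_j/\sqrt{S_j})_j\big\|,&L=\infty.\end{cases}\tag{11}$$

By Equation (6), the left inequality bounds the divergence of every pair of distinct neighbors by $H$. Identical datasets have divergence zero.

For sharpness, the definition of diameter gives pairs of distinct points of $\mathcal X$ whose distances $h$ tend to $L$. Adding $n-1$ common records makes each pair into neighboring datasets. Along this sequence, $R_h\to0$ almost surely. Since $g_0$ is bounded and continuous with $g_0(0)=0$, the right side of Equation (11) tends to zero. The divergences of these pairs therefore tend to $H$, and $\delta_M(\varepsilon;\sigma)=H$. This proves Theorem 2. $\square$

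## B FURTHER RELATED WORK

**Monotone heat kernels.** The wrapped normal density is the heat kernel of the circle. Results on the radial decrease of heat kernels go back to Cheeger & Yau (1981). Proofs for spheres use explicit estimates (Andersson, 2013; Nowak et al., 2018) or the maximum principle (Alonso-Orán et al., 2018). Burchard & Martínez (2025) determine which flat two-dimensional tori have the corresponding property along geodesics. Appendix A uses none of these results. Approximating Gaussian smoothing by repeated moving averages is classical, and its use for the circle may well be folklore.

**Uniform limits of angles.** That a widely spread density becomes uniform modulo $2\pi$ is the basis of Poincaré's method of arbitrary functions (see Engel, 1992). The case $L=\infty$ of Equation (11) is a version of the familiar translation argument for this fact. Here the same uniform shift also supplies the privacy guarantee, so the unbounded case needs no separate lemma.
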